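# Lower Bounds for Stagewise Monotone Splitting of Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a state is needed to split a dynamic game into a projection onto linear dynamics and one monotone problem per stage. In optimal control with convex stage costs the original state, of dimension $n_x$, is enough. Douglas-Rachford (DR) methods with the same state have been proposed for games. We consider $N$-player games with linear dynamics and a strongly monotone pseudo-gradient. For quadratic costs we find the least state dimension of every game. It is at most $Nn_x$, with equality for generic time-invariant games of horizon $T\ge 2n_x-1$. For smooth convex costs the dimension can grow linearly with the horizon. We construct two-player games with five states and a condition number polynomial in $T$ for which every such splitting needs at least $T/5-1/2$ states, and $\Omega(T^2)$ variables in total. For these games, storing the action history is optimal up to a constant factor. We also show that $Nn_x$ states suffice locally, and give a global bound independent of $T$ for contractive dynamics with uniformly bounded data and conditioning.

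## 1 Introduction

This paper examines the limits of operator splitting for open-loop Nash equilibria (OLNE) of constrained, discrete-time dynamic games. For a single agent with linear dynamics and convex stage costs, the DR method alternates between a projection onto the dynamics and $T+1$ independent stage problems [2]. The stage operators are monotone, as the convergence theory requires [3], and an iteration has $O(T)$ complexity.

Di and Lamperski [1] proposed three DR schemes for games. The first solves a whole unconstrained dynamic game at each iteration. The other two [1, Sections 4.3 and 4.4] follow the single-agent pattern. They alternate between a projection involving the original dynamics and static stage games, in which an extra player chooses the state.

These two schemes give all players the same costate, and their fixed points need not be equilibria (Section 6.1). We ask what the best repair costs. We allow any monotone stage operators, designed with knowledge of the entire game, and any enlarged linear dynamics. The quantity to be minimized is the dimension of the enlarged state.

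Several lines of work are related. Recent solvers for constrained linear-quadratic games use an affine variational inequality (VI) in the stacked actions [4] or a reformulation as a quadratic program [5]. Ryu [6] and Malitsky and Tam [7] bound the lifting needed by resolvent methods for a *given* sum of monotone operators. Our question is whether a suitable sum exists.

The closest results are those of Griewank and Toint [8] and Verschueren et al. [9]. They make the terms of a structured optimization problem locally convex by shifting quadratic terms between them. We know of no earlier lower bound for such decompositions that allows new variables and arbitrary monotone terms.

Our proofs use storage functions in the sense of Willems [10] and the off-diagonal ranks of time-varying realization theory [11]. Bounding the size of a formulation by a matrix rank goes back to Yannakakis [12]. The last step of our main proof uses the fact that a perturbed identity matrix has high rank [13].

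### 1.1 Our Contribution

We call the dimension of the enlarged state the *order* of a splitting. All results concern linear dynamics and strongly monotone games.

* For quadratic costs, we determine the least order exactly. For generic time-invariant games with $T\ge2n_x-1$ it is $Nn_x$. When $N\ge2$, no choice of monotone stage operators repairs the two schemes for these games without enlarging the state.
* For smooth convex costs, the worst-case order is $\Theta(T)$, already for $N=2$ and $n_x=5$. The hard games have condition number $O(T^{5/2})$, or $O(\sqrt T\log T)$ if $n_x=O(\log T)$. The $O(T)$ iteration complexity is lost for these games.
* Order $Nn_x$ suffices locally. An order independent of $T$ suffices globally if the dynamics are contractive and the input matrices, stage Hessians and monotonicity constant obey uniform bounds.

The lower bounds concern splittings with monotone stage operators. They do not restrict the projected gradient method or the first DR scheme of [1].

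### 1.2 Paper Outline

Section 2 defines stagewise splittings and characterizes them by a dissipation inequality. Section 3 treats quadratic costs. Section 4 constructs the games that need order $\Omega(T)$, and Section 5 gives the upper bounds for nonquadratic costs. Examples appear in Section 6 and open questions in Section 7. The two longer proofs are in the appendix.

## 2 Problem Formulations and Solution Concepts

### 2.1 Dynamic Game and VI Formulation

**Problem 1 (Constrained dynamic game with linear dynamics).** *Player $n\in\{1,\dots,N\}$ chooses $u_{n,0},\dots,u_{n,T}$ to minimize $J_n=\sum_{k=0}^Tc_{n,k}(x_k,u_k)$, subject to*
$$x_{k+1}=A_kx_k+\sum_{n}B_{n,k}u_{n,k}+b_k,\qquad (x_k,u_k)\in\mathcal G_k,\qquad x_0\text{ fixed}.$$

Here $x_k\in\mathbb R^{n_x}$, and $u_k\in\mathbb R^{n_u}$ collects the actions at stage $k$. The sets $\mathcal G_k$ are closed and convex. The costs are twice continuously differentiable on the whole space. We set $A_T=0$ and $B_{n,T}=0$.

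After the states are eliminated, the pseudo-gradient $\mathcal J(u)$ has blocks $\mathcal J_{n,k}=\nabla_{u_{n,k}}J_n$. They are given by the costate recursion
$$\Omega_{n,T+1}=0,\qquad \Omega_{n,k}=\nabla_xc_{n,k}+A_k^\top\Omega_{n,k+1},\qquad \mathcal J_{n,k}=\nabla_{u_n}c_{n,k}+B_{n,k}^\top\Omega_{n,k+1}.\tag{1}$$
We write $\mathcal J_k$ and $\Omega_k$ for these vectors stacked over the players.

For two action sequences $u,u'$ and any function $f$ of the actions, let $\Delta f=f(u)-f(u')$. The game is *$\mu$-strongly monotone* if $\langle\Delta u,\Delta\mathcal J\rangle\ge\mu\|\Delta u\|^2$ for all $u,u'$, with $\mu>0$. If $\mathcal J$ is also $L$-Lipschitz, we call $L/\mu$ the condition number.

**Problem 2 (VI formulation).** *With $\mathcal U$ the set of feasible action sequences, find $u^\star\in\mathcal U$ such that $\langle\mathcal J(u^\star),u-u^\star\rangle\ge0$ for all $u\in\mathcal U$.*

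For a feasible, strongly monotone game, the solution is unique and is an OLNE.

### 2.2 Stagewise Splittings

**Definition 1 (Stagewise splitting).** *Let $\mathcal S$ be a set of action sequences. A splitting of $\mathcal J$ on $\mathcal S$ consists of lifted dynamics*
$$\xi_{k+1}=\hat A_k\xi_k+\hat B_ku_k+\hat C_ka_k+\hat b_k,\qquad \xi_k\in\mathbb R^{r_k},\qquad \xi_0\text{ fixed},$$
*with trajectory set $\hat{\mathcal D}$, and an operator $\Theta=\Theta_0\times\dots\times\Theta_T$, where $\Theta_k$ is monotone in $(\xi_k,u_k,a_k)$. For every $u\in\mathcal S$ there must be $\xi,a$ with*
$$(0,\mathcal J(u),0)\in(\Theta+\mathcal N_{\hat{\mathcal D}})(\xi,u,a).\tag{2}$$
*The order is $\max_{1\le k\le T}r_k$. The splitting is global if $\mathcal S$ is the whole space.*

Here $\mathcal N$ denotes the normal cone. The auxiliary inputs $a_k$ may have any finite dimension. The operators $\Theta_k$ may be nonlinear and set-valued, and may depend on all the data of the game.

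Condition (2) says that the reformulation keeps the equilibrium when linear terms in the actions are added to the costs and passed on to $\Theta$. Indeed, each $u$ is the unconstrained equilibrium for the linear term with coefficient $-\mathcal J(u)$.

Conversely, a global splitting creates no false solutions. Eliminating $\xi,a$ from (2) leaves a monotone relation containing $\mathcal J$. A continuous monotone map on the whole space is maximal [16], so this relation equals $\mathcal J$. Stagewise action constraints can therefore be added as normal cones. State constraints can be added after appending $x_k$ to $\xi_k$.

The method of [2] is a splitting of order $n_x$. One might hope to lower the order for games by rescaling costs, as in Rosen [14]. A *reweighting* of $\mathcal J$ is an operator with blocks $d_{n,k}\mathcal J_{n,k}$, for constants $d_{n,k}>0$. Our lower bounds for splittings hold for all reweightings.

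### 2.3 A Dissipation Inequality

Define the *supply* at stage $k$ by $\sigma_k(u,u')=\langle\Delta u_k,\Delta\mathcal J_k\rangle$.

**Lemma 1.** *A splitting of $\mathcal J$ on $\mathcal S$ with dimensions $r_1,\dots,r_T$ exists if and only if there are maps $\xi_k,\lambda_k:\mathcal S\to\mathbb R^{r_k}$ such that $V_k=\langle\Delta\xi_k,\Delta\lambda_k\rangle$, with $V_0=V_{T+1}=0$, satisfies*
$$V_{k+1}-V_k\le\sigma_k\quad\text{on }\mathcal S\times\mathcal S,\qquad k=0,\dots,T.\tag{3}$$
*The stage operators can then be taken maximally monotone.*

**Proof.** The set $\hat{\mathcal D}$ is affine. At a point of $\hat{\mathcal D}$, (2) holds exactly when there are multipliers $\lambda_0,\dots,\lambda_T$, with $\lambda_{T+1}=0$, such that
$$\big(\lambda_k-\hat A_k^\top\lambda_{k+1},\ \mathcal J_k-\hat B_k^\top\lambda_{k+1},\ -\hat C_k^\top\lambda_{k+1}\big)\in\Theta_k(\xi_k,u_k,a_k).\tag{4}$$
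Given a splitting, select one triple $(\xi,a,\lambda)$ for each $u\in\mathcal S$. Monotonicity of $\Theta_k$ and the lifted dynamics give $V_k+\sigma_k-V_{k+1}\ge0$. Also $V_0=0$, because $\xi_0$ is fixed.

For the converse, use the dynamics $\xi_{k+1}=a_k$. Let the graph of $\Theta_k$ consist of the pairs
$$\big((\xi_k,u_k,\xi_{k+1}),\ (\lambda_k,\mathcal J_k,-\lambda_{k+1})\big)$$
as $u$ ranges over $\mathcal S$. It satisfies (4), and it is monotone by (3). By Zorn's lemma it has a maximally monotone extension. ∎

Summing (3) on each side of stage $k$ gives
$$-\sum_{j\ge k}\sigma_j\ \le\ V_k\ \le\ \sum_{j<k}\sigma_j.\tag{5}$$
In particular, an operator with a splitting on $\mathcal S$ is monotone on $\mathcal S$.

Every monotone game has a global splitting of order at most $n_u\lceil T/2\rceil$. Take $V_k$ to be the right side of (5) for $k\le\lceil T/2\rceil$, and the left side for larger $k$. Then (3) is an equality except at $k=\lceil T/2\rceil$, where it is the monotonicity of $\mathcal J$. This splitting stores the past actions, or the future ones, in the state.

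## 3 Linear-Quadratic Games

Fix $1\le k\le T$. Write $u=(u^p,u^f)$, where the past $u^p$ contains the stages before $k$ and the future $u^f$ contains the rest. Partition a Jacobian $F$ of $\mathcal J$ accordingly, and set
$$F=\begin{bmatrix}F^{pp}&F^{pf}\\F^{fp}&F^{ff}\end{bmatrix},\qquad \rho_k(F)=\max\{\operatorname{rank}F^{pf},\ \operatorname{rank}F^{fp}\}.$$
By (1), past actions affect $\mathcal J^f$ only through $x_k$, and future actions affect $\mathcal J^p$ only through $\Omega_k$. Hence
$$\operatorname{rank}F^{fp}\le n_x,\qquad\operatorname{rank}F^{pf}\le Nn_x.\tag{6}$$

The next lemma does not require quadratic costs.

**Lemma 2.** *Let $\bar u$ be an interior point of $\mathcal S$, and let $F$ be the Jacobian of $\mathcal J$ at $\bar u$. Every splitting on $\mathcal S$ of any reweighting of $\mathcal J$ has $r_k\ge\rho_k(F)$.*

**Proof.** Reweighting does not change the ranks, so we denote the reweighted operator by $\mathcal J$. It is monotone near $\bar u$, and therefore $I+F^{pp}$ is invertible.

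Consider the points near $\bar u$ at which $u^p+\mathcal J^p(u)$ has the same value as at $\bar u$. By the implicit function theorem they form the graph of a $C^1$ map $u^f\mapsto u^p$. Its derivative at $\bar u^f$ is $-(I+F^{pp})^{-1}F^{pf}$. Its image thus has Hausdorff dimension at least $\operatorname{rank}F^{pf}$.

For two points of this graph, $\sum_{j<k}\sigma_j=-\|\Delta u^p\|^2$. By (5),
$$\|\Delta u^p\|^2\le-\langle\Delta\xi_k,\Delta\lambda_k\rangle\le\tfrac14\|\Delta(\xi_k-\lambda_k)\|^2 .$$
So on the graph, $u^p$ is a Lipschitz function of $\xi_k-\lambda_k\in\mathbb R^{r_k}$. Lipschitz maps do not increase Hausdorff dimension, which gives $r_k\ge\operatorname{rank}F^{pf}$.

Holding $u^f+\mathcal J^f(u)$ constant instead gives $\|\Delta u^f\|^2\le\frac14\|\Delta(\xi_k+\lambda_k)\|^2$. The same argument yields $r_k\ge\operatorname{rank}F^{fp}$. ∎

For quadratic costs these bounds are attained at all stages at once.

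**Theorem 1.** *Consider a strongly monotone game with quadratic costs, so that $\mathcal J(u)=Fu+\mathcal J(0)$.*

1. *There is a global splitting with $r_k=\rho_k(F)$ for every $k$. No splitting of any reweighting, on a set with nonempty interior, has a smaller $r_k$ at any stage.*
2. *The least order is at most $Nn_x$, and at most $n_x$ if $F$ is symmetric.*
3. *Fix the dimensions, with at least one input per player, and let $T\ge2n_x-1$. For time-invariant games whose coefficients lie outside a proper algebraic set, the least order equals $Nn_x$.*

**Proof.** The lower bound in part 1 is Lemma 2. For the construction, define
$$\ell_k(\delta)=\min_v\Big\{\sum_{j<k}\langle v_j,(Fv)_j\rangle\ :\ v_j=\delta_j\text{ and }(Fv)_j=(F\delta)_j\text{ for all }j\ge k\Big\}.$$
This is a version of the required supply of [10]. We have $\ell_0=\ell_{T+1}=0$. A minimizer for $\ell_k$ is feasible for $\ell_{k+1}$, so
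$$\ell_{k+1}(\delta)\le\ell_k(\delta)+\langle\delta_k,(F\delta)_k\rangle.\tag{7}$$

For $1\le k\le T$ the definition reads
$$\ell_k(\delta)=\min_{v^p}\big\{\langle v^p,F^{pp}v^p+F^{pf}\delta^f\rangle\ :\ F^{fp}v^p=F^{fp}\delta^p\big\}.$$
The objective is strictly convex, so the minimizer exists and is linear in $\delta$. Thus $\ell_k$ is a quadratic form.

If $F^{pf}\delta^f=0$, the objective is nonnegative. Hence $\ell_k$ has at most $\operatorname{rank}F^{pf}$ negative eigenvalues. If $F^{fp}\delta^p=0$, then $v^p=0$ is feasible and $\ell_k(\delta)\le0$. Hence $\ell_k$ has at most $\operatorname{rank}F^{fp}$ positive eigenvalues.

We can therefore write $\ell_k(\delta)=\|R_k\delta\|^2-\|S_k\delta\|^2$, where both matrices have $\rho_k(F)$ rows. Put $\xi_k=(R_k+S_k)u$ and $\lambda_k=(R_k-S_k)u$. Then $V_k=\ell_k(\Delta u)$, and (7) becomes (3). Lemma 1 completes part 1.

Part 2 follows from (6). For part 3, take $k=n_x$. The minors of $F^{pf}$ of size $Nn_x$ are polynomials in the coefficients of the game. Section 6.2 gives a game for which one of them is nonzero, and further inputs can be left without effect. ∎

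**Remark 1.** Dropping monotonicity does not restore order $n_x$ for affine stage operators. Suppose that the $\Theta_k$ are arbitrary affine relations, and that eliminating $\xi,a$ from (2) gives exactly $\mathcal J$. Select $(\xi,a,\lambda)$ in (4) as an affine function of $u$. If $\Delta\xi_k=\Delta\lambda_k=0$, the past of one solution can be joined to the future of the other. This forces $F^{fp}\Delta u^p=0$ and $F^{pf}\Delta u^f=0$. Hence $2r_k\ge\operatorname{rank}F^{pf}+\operatorname{rank}F^{fp}$, and the right side is $(N+1)n_x$ in Section 6.2.

## 4 Games with Smooth Convex Costs

The past and the future of any instance of Problem 1 interact through only $(N+1)n_x$ numbers, namely the state and the costates. The main result shows that a monotone splitting can need far more.

**Theorem 2.** *For every integer $q\ge1$ and every even $T\ge4$ there is a two-player game with linear dynamics, $n_x=2q+3$ and $n_u=2q+5$, that has the following properties.*

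1. *Every stage cost is $C^\infty$, jointly convex in $(x_k,u_k)$, and has a bounded Hessian.*
2. *The game is strongly monotone, with condition number at most $180\,q\,T^{1/2+2/q}$.*
3. *Every splitting of any reweighting of $\mathcal J$, even on the ball $\|u\|\le2$, satisfies*
$$r_k\ \ge\ \frac T5-\frac{1+|k-T/2-1|}{2},\qquad k=1,\dots,T.\tag{8}$$

*In particular, the order is at least $T/5-1/2$, and $\sum_kr_k=\Omega(T^2)$.*

For fixed $q$, this matches the upper bound $n_u\lceil T/2\rceil$ of Section 2.3 up to a constant factor. An iteration that updates the lifted trajectory has $\Omega(T^2)$ complexity. The choice $q=1$ gives five states. The choice $q=\lceil\log_2T\rceil$ gives condition number $O(\sqrt T\log T)$.

### 4.1 Construction

Let
$$m=T/2,\qquad\epsilon=\frac{m^{-1/q}}{\sqrt q},\qquad\mu=\frac{\epsilon^2}{45\sqrt m}.$$
Choose unit vectors $s_1,\dots,s_m\in\mathbb R^{q+1}$ at mutual distance at least $2\epsilon$. To obtain them, take a uniform grid with $\lceil m^{1/q}\rceil$ points per axis in $[-q^{-1/2},q^{-1/2}]^q$ and lift it to the upper unit hemisphere.

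In $\mathbb R^m$, let $\phi_i=\epsilon e_i+\gamma\mathbf 1$, where $\gamma\ge0$ is chosen so that $\|\phi_i\|=1$. Then
$$\langle\phi_i,\phi_j\rangle=1-\epsilon^2,\qquad\|\phi_i-\phi_j\|=\sqrt2\,\epsilon\qquad(i\ne j).\tag{9}$$

**Lemma 3.** *There is a $C^\infty$ map $\phi:\mathbb R^{q+1}\to\mathbb R^m$ with $\phi(0)=0$ and $\phi(s_i)=\phi_i$. It is $\sqrt{1+\mu}$-Lipschitz, takes values in the unit ball, and has bounded derivatives of every order.*

**Proof.** The prescribed values are nonexpansive by (9). Extend them as constants to small balls around $0,s_1,\dots,s_m$. For a small enough radius, the result is $\sqrt{1+\mu}$-Lipschitz. By Kirszbraun's theorem [16], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Compose such an extension with the projection onto the unit ball. Then convolve with a smooth probability density supported within the chosen radius. ∎

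For $y=(s,t)\in\mathbb R^{2q+2}$, define
$$h(y)=\tfrac1{\sqrt2}\big(\phi(s)+\phi(t),\ \phi(s)-\phi(t)\big)\in\mathbb R^{T}.$$
By the parallelogram law, $h$ is $\sqrt{1+\mu}$-Lipschitz. Its coordinates satisfy $|h_k|\le\sqrt2$.

Fix a bounded smooth function $\psi$ with $\psi(v)=v$ on $[-1,1]$, $|\psi'|\le1$ and $|\psi''|\le\mu/4$. A sufficiently stretched smooth saturation has these properties.

**Problem 3 (A game with no splitting of small order).** *Player 1 chooses $u_{1,0}=(y,w)\in\mathbb R^{2q+2}\times\mathbb R$. The dynamics are $x_0=0$, $x_1=u_{1,0}$, and $x_{k+1}=x_k$ for $k\ge1$. Player 2 chooses $u_{2,k}=(v_k,z_k)\in\mathbb R^2$ for $k=1,\dots,T$. With $x_k=(y,w)$ for $k\ge1$, the costs are*
$$\begin{aligned}
c_{1,0}&=\tfrac{1+2\mu}{2}\|y\|^2,\qquad c_{1,k}=\tfrac\mu2\Big(\tfrac{w}{\sqrt T}+\tfrac{z_k}{\mu}\Big)^2,\\
c_{2,k}&=\tfrac{1+2\mu}{2}v_k^2-2\psi(v_k)h_k(y)+\Lambda\|y\|^2+\tfrac\mu2\Big(z_k-\tfrac{w}{\mu\sqrt T}\Big)^2 .
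\end{aligned}$$
*Each remaining action adds half its squared norm to its owner's cost and has no other effect. The constant $\Lambda$ is large enough to make $c_{2,k}$ convex.*

### 4.2 Remarks on the Construction

The proof uses two families of $m$ action sequences. For any pair with one member from each family, the total supply is almost zero. The two sides of (5) then nearly coincide, which pins down the storage function at the middle stage.

Up to an additive constant, the pinned values form a multiple of the $m\times m$ identity matrix. A splitting of order $r$ can only produce a matrix of rank about $2r$. The variables $w,z$ force the weights of any monotone reweighting to be almost equal. Appendix A.1 gives the full proof of Theorem 2.

## 5 Splittings of Small Order

### 5.1 A Local Splitting with One State Copy per Player

By superposition, $x_k=x_k^\circ+\sum_n\zeta_{n,k}$. Here $x^\circ$ is the trajectory under zero actions, and
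$$\zeta_{n,k+1}=A_k\zeta_{n,k}+B_{n,k}u_{n,k},\qquad\zeta_{n,0}=0.$$
Write $\omega_k=(\zeta_k,u_k)$ and $\zeta_{k+1}=E_k\omega_k$, where $E_k=[\hat A_k\ \ \hat B_k]$. Define
$$\Psi_k(\omega_k)=\big((\nabla_xc_{n,k})_n,\ (\nabla_{u_n}c_{n,k})_n\big).$$
Along trajectories, (1) says that
$$\Psi_k(\omega_k)=(\Omega_k,\mathcal J_k)-E_k^\top\Omega_{k+1}.\tag{10}$$
Thus $\Psi$ satisfies (4), although it need not be monotone. Applying the convexification of [9] to the symmetric part of its Jacobian corrects this locally.

**Theorem 3.** *Suppose that the Jacobian of $\mathcal J$ at $\bar u$ has a positive definite symmetric part. Then $\mathcal J$ has a splitting of order $Nn_x$ on a neighborhood $\mathcal S$ of $\bar u$, with strongly monotone and Lipschitz stage operators. For quadratic costs the splitting is global.*

**Proof.** Let $\bar\omega$ be the lifted trajectory of $\bar u$. Let $H_k$ be the symmetric part of $D\Psi_k(\bar\omega_k)$ minus $\nu I$. By (10), for small $\nu>0$ the sum $\sum_k\omega_k^\top H_k\omega_k$ is positive on every nonzero lifted trajectory.

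Starting from $P_{T+1}=0$, compute
$$\Gamma_k=H_k+E_k^\top P_{k+1}E_k,\qquad P_k=\Gamma_k^{\zeta\zeta}-\Gamma_k^{\zeta u}(\Gamma_k^{uu})^{-1}\Gamma_k^{u\zeta}.$$
By backward induction, $\Gamma_k^{uu}\succ0$ and $\zeta^\top P_k\zeta$ is the least tail sum from $\zeta_k=\zeta$. Indeed, $u_k^\top\Gamma_k^{uu}u_k$ is the full sum along the trajectory that is zero before stage $k$, uses $u_k$, and continues optimally.

Set
$$\Theta_k(\omega_k)=\Psi_k(\omega_k)+E_k^\top P_{k+1}E_k\omega_k-(P_k\zeta_k,0).\tag{11}$$
This satisfies (4) with $\lambda_k=\Omega_k-P_k\zeta_k$. The symmetric part of its Jacobian at $\bar\omega_k$ is
$$\nu I+\Gamma_k-\operatorname{diag}(P_k,0)\succeq\nu I.$$
For quadratic costs the Jacobian is constant, and the proof is complete.

Otherwise, write $\Theta_k$ as its linearization at $\bar\omega_k$ plus a remainder. The remainder is $\nu/2$-Lipschitz on a small ball around $\bar\omega_k$. Precompose it with the projection onto that ball. The resulting operator is unchanged on the ball, and is Lipschitz and $\nu/2$-strongly monotone everywhere. ∎

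The operator (11) is the pseudo-gradient of a static game in which player $n$ chooses $(\zeta_{n,k},u_{n,k})$. All players pay one common quadratic correction, and no extra player is needed.

This repairs the third scheme of [1]. Let $\hat{\mathcal G}$ be the constraint set written in the lifted variables. If the solution $u^\star$ of Problem 2 lies in $\mathcal S$, then by (2) its lifted trajectory is the unique zero of $\Theta+\mathcal N_{\hat{\mathcal D}\cap\hat{\mathcal G}}$. The DR method converges linearly when one operator is strongly monotone and Lipschitz and the other is maximally monotone. This holds for every step size and every relaxation parameter in $(0,1]$ [3, Theorem 6.5].

### 5.2 A Global Splitting for Contractive Dynamics

Problem 3 has a state that never decays and a condition number that grows with $T$. With fading memory and uniform bounds, the order does not depend on the horizon.

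**Theorem 4.** *Suppose that $\|A_k\|\le\theta<1$ and $\|B_{n,k}\|\le\beta$, that each $\nabla c_{n,k}$ is $L_c$-Lipschitz, and that the game is $\mu$-strongly monotone. Then there is a global splitting of order at most*
$$C_0\,(Nn_x+n_u)\,(L_c/\mu)^2,$$
*where $C_0$ depends only on $N$, $\theta$ and $\beta$.*

The proof averages over time windows and is given in Appendix A.2.

## 6 Examples

### 6.1 An Extra State Player

Let $T=1$ and $x_1=u_{1,0}+u_{2,0}$. Each player pays half the square of each of their own actions. At stage 1, player 1 also pays $\frac12(x_1-1)^2$, and player 2 pays $\frac12(x_1+1)^2$. The game is strongly monotone, and its OLNE has $(u_{1,0},u_{2,0})=(1,-1)$.

In the stage games of [1, Sections 4.3 and 4.4], a DR fixed point satisfies $u_{n,0}+\lambda_1=0$ for both players, with a single multiplier $\lambda_1$. Hence $u_{1,0}=u_{2,0}$, whatever cost the extra player is given.

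### 6.2 A Delayed Externality

Let each player have a scalar action, and put $U_k=\sum_nu_{n,k}$. The state is a shift register holding $U_{k-1},\dots,U_{k-n_x}$, initially zero. For a small $\eta\ne0$, take
$$c_{n,k}=\tfrac12(u_{n,k}+\eta U_{k-n_x})^2.$$
This game is time-invariant and has convex costs. Its pseudo-gradient is
$$\mathcal J_{n,j}=u_{n,j}+\eta U_{j-n_x}+\eta(u_{n,j+n_x}+\eta U_j),$$
where the last term is absent if $j+n_x>T$.

Let $k=n_x$ and $T\ge2n_x-1$. Then $F^{pf}=\eta\,[I\ \ 0]$ has rank $Nn_x$, and $F^{fp}$ has rank $n_x$. The least order is $Nn_x$, although the condition number tends to one as $\eta\to0$.

## 7 Conclusion and Extensions

Stagewise monotone splitting needs at most $n_x$ states for optimal control with convex stage costs. For strongly monotone games with linear dynamics, the worst case is $Nn_x$ states with quadratic costs and $\Theta(T)$ states with smooth convex costs. The third scheme of [1] can be repaired for quadratic costs, and locally for smooth costs, by giving each player a copy of the state. No global repair with monotone stage operators keeps $O(T)$ variables for all such games.

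Two questions remain open. We do not know whether the order can be unbounded when both the dimensions and the condition number are fixed. Methods that tolerate nonmonotone stage operators, such as progressive decoupling [15], fall outside Definition 1, and their tradeoff between state dimension and convergence rate is not settled here.

## A Auxiliary Proofs

### A.1 Proof of Theorem 2

**Convexity.** Only the part of $c_{2,k}$ that depends on $(v_k,y)$ needs checking. We have $2|\psi''h_k|\le\mu$, so its second derivative in $v_k$ lies in $[1+\mu,1+3\mu]$. Its mixed derivatives are bounded. Its Hessian in $y$ is $2\Lambda I$ plus a bounded matrix. It is therefore convex for large $\Lambda$, and its Hessian is bounded. This proves part 1.

**Conditioning.** On the remaining actions of Problem 3, $\mathcal J$ is the identity. Its other components are
$$\begin{aligned}
\mathcal J_y&=(1+2\mu)y,&\mathcal J_{v_k}&=(1+2\mu)v_k-2\psi'(v_k)h_k(y),\\
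\mathcal J_w&=\mu w+\tfrac1{\sqrt T}\textstyle\sum_kz_k,\qquad&\mathcal J_{z_k}&=\mu z_k-\tfrac1{\sqrt T}w.
\end{aligned}$$
The constant $\Lambda$ does not appear, because player 2 does not affect the state.

The $(w,z)$ block is $\mu I$ plus a skew-symmetric matrix of norm one. In a direction $(\delta y,\delta v)$, the quadratic form of the Jacobian of the $(y,v)$ block is at least
$$(1+2\mu)(\|\delta y\|^2+\|\delta v\|^2)-\mu\|\delta v\|^2-2\sqrt{1+\mu}\,\|\delta y\|\|\delta v\|.$$
The last product is at most $(1+\mu)\|\delta y\|^2+\|\delta v\|^2$. So the form is at least $\mu(\|\delta y\|^2+\|\delta v\|^2)$.

The norm of this Jacobian is at most $1+3\mu+2\sqrt{1+\mu}\le4$. Thus $\mathcal J$ is $\mu$-strongly monotone and $4$-Lipschitz. Since $4/\mu=180\,q\,m^{1/2+2/q}$, part 2 follows.

**The weights are almost equal.** Suppose that a reweighting has a splitting on the ball of radius 2. From now on, $\sigma_k$ denotes its supplies. Scale it so that $d_{1,0}=1$, and write $d_k=d_{2,k}$.

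By (5), the reweighted operator is monotone on the ball. Compare the origin with points at which only $w,z$ are nonzero. By homogeneity,
$$\mu w^2+\mu\sum_kd_kz_k^2+\frac w{\sqrt T}\sum_k(1-d_k)z_k\ge0\qquad\text{for all }w,z.$$
Minimizing over $z$ with $w=1$ gives
$$\sum_k\frac{(1-d_k)^2}{d_k}\le4\mu^2T<\frac12 .$$
Since $(1-d)^2/d\ge1/2$ for $d\ge2$, every $d_k$ is less than 2. Hence
$$\sum_{k=1}^T(1-d_k)^2\le16\mu^2m.\tag{12}$$

**Test points.** For $1\le i,j\le m$, define
$$u^i:\quad y=(s_i,0),\ \ v=\tfrac1{\sqrt2}(\phi_i,\phi_i),\qquad\qquad\tilde u^j:\quad y=(0,s_j),\ \ v=\tfrac1{\sqrt2}(\phi_j,-\phi_j),$$
with all other actions zero. These points have norm $\sqrt2$. They satisfy $v=h(y)$ and $|v_k|<1$, so $\mathcal J_{v_k}=-(1-2\mu)v_k$ at each of them.

For the pair $(u^i,\tilde u^j)$, we have $\|\Delta y\|^2=2$ and $\Delta v=(\phi_i-\phi_j,\phi_i+\phi_j)/\sqrt2$. The supplies are
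$$\sigma_0=2(1+2\mu),\qquad\sigma_l=-(1-2\mu)\,d_l\,(\Delta v_l)^2\quad(1\le l\le T).\tag{13}$$

Put $Y_{ij}=1+\langle\phi_i,\phi_j\rangle\in[1,2]$. Then
$$\sum_{l=1}^m(\Delta v_l)^2=2-Y_{ij},\qquad\sum_{l=m+1}^{T}(\Delta v_l)^2=Y_{ij}.\tag{14}$$
By (9), $Y=\epsilon^2I+(2-\epsilon^2)\mathbf 1\mathbf 1^\top$.

**The storage function is pinned down.** Fix $k\in\{1,\dots,T\}$. Define an $m\times m$ matrix $X$ by evaluating the following at $(u^i,\tilde u^j)$:
$$X_{ij}=\begin{cases}V_k+\sum_{l=k}^{m}\sigma_l,&k\le m+1,\\[2pt]V_k-\sum_{l=m+1}^{k-1}\sigma_l,&k>m+1.\end{cases}$$
In both cases, (5) gives $-\sum_{l>m}\sigma_l\le X_{ij}\le\sum_{l\le m}\sigma_l$.

Let $Z_{ij}=\sum_{l=1}^T|1-d_l|(\Delta v_l)^2$. By (13) and (14),
$$(1-2\mu)(Y_{ij}-Z_{ij})\ \le\ X_{ij}\ \le\ 2+4\mu-(1-2\mu)(2-Y_{ij}-Z_{ij}).$$
Since $1\le Y_{ij}\le2$, it follows that
$$|X_{ij}-Y_{ij}|\le6\mu+Z_{ij}.\tag{15}$$

To bound $Z$, set $g_l=|1-d_l|+|1-d_{l+m}|$ and $Q_{il}=(\phi_i)_l^2$ for $1\le i,l\le m$. The matrix $Q$ is symmetric and nonnegative, with unit row sums, so $\|Q\|\le1$. By (12), $\|g\|^2\le32\mu^2m$.

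Both $(\Delta v_l)^2$ and $(\Delta v_{l+m})^2$ are at most $Q_{il}+Q_{jl}$. Therefore $Z_{ij}\le(Qg)_i+(Qg)_j$, and the Frobenius norm satisfies $\|Z\|_F\le2\sqrt m\,\|g\|\le12\mu m$. With (15), this gives
$$\|X-Y\|_F\le18\mu m.\tag{16}$$

**The rank bound.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. Multiplying $X$ by $\Pi$ on both sides removes every term that depends only on $i$ or only on $j$.

The cross terms of $V_k$ are
$$-\langle\xi_k(u^i),\lambda_k(\tilde u^j)\rangle-\langle\lambda_k(u^i),\xi_k(\tilde u^j)\rangle,$$
which form a matrix of rank at most $2r_k$. By (13), the cross term of each $\sigma_l$ has rank at most one. Hence
$$\operatorname{rank}(\Pi X\Pi)\le R:=2r_k+|k-m-1|.$$

On the other hand, $\Pi Y\Pi=\epsilon^2\Pi$. The matrix $\Pi X\Pi$ vanishes on a subspace of the range of $\Pi$ of dimension at least $m-1-R$. On that subspace, $\Pi(Y-X)\Pi$ acts as $\epsilon^2I$. By (16) and the choice of $\mu$,
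$$(m-1-R)\,\epsilon^4\le\|\Pi(X-Y)\Pi\|_F^2\le324\mu^2m^2=\tfrac4{25}\,m\,\epsilon^4 .$$
Thus $R\ge\frac{21}{25}m-1\ge\frac25T-1$, which is (8).

Finally, (8) gives $r_k\ge T/10-1/2$ whenever $|k-m-1|\le T/5$. Hence $\sum_kr_k=\Omega(T^2)$. ∎

### A.2 Proof of Theorem 4

We use the lifted variables of Section 5.1. Constants in $O(\cdot)$ depend only on $N,\theta,\beta$. Each $\Psi_k$ is $L'$-Lipschitz with $L'=NL_c$.

Put $\tau_k=\langle\Delta\omega_k,\Delta\Psi_k\rangle$. By (10),
$$\sigma_k=\tau_k+\langle\Delta\zeta_{k+1},\Delta\Omega_{k+1}\rangle-\langle\Delta\zeta_k,\Delta\Omega_k\rangle.\tag{17}$$
Contractivity gives $\sum_k\|\Delta\zeta_k\|^2\le\beta^2(1-\theta)^{-2}\|\Delta u\|^2$. Summing (17) and using strong monotonicity,
$$\sum_k\tau_k\ge\nu\sum_k\|\Delta\omega_k\|^2,\qquad\nu=\frac{\mu}{1+\beta^2(1-\theta)^{-2}}.\tag{18}$$
In particular, $\nu\le L'$.

**A window inequality.** We claim that there is $C=O(L'^2/\nu)$ such that, for $0\le i\le j\le T$,
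$$\sum_{k=i}^j\tau_k\ge\frac\nu2\sum_{k=i}^j\|\Delta\omega_k\|^2-C\|\Delta\zeta_i\|^2-C\,\mathbb 1_{j<T}\|\Delta\omega_j\|^2.\tag{19}$$

Given $u,u'$, let $u''$ agree with $u'$ on stages $i,\dots,j$ and with $u$ elsewhere. Let $\tau_k''$ be the value of $\tau_k$ for the pair $(u,u'')$. There are three ranges of $k$.

* For $k<i$, we have $\tau_k''=0$.
* For $i\le k\le j$, the difference $\chi_k=\omega_k''-\omega_k'$ satisfies $\|\chi_k\|\le\theta^{k-i}\|\Delta\zeta_i\|$. Also $\tau_k''\le\tau_k+2L'\|\chi_k\|\|\Delta\omega_k\|+L'\|\chi_k\|^2$.
* For $k>j$, we have $\tau_k''\le L'\theta^{2(k-j-1)}(1+\beta)^2(\|\Delta\omega_j\|+\|\Delta\zeta_i\|)^2$.

Applying (18) to $(u,u'')$ gives
$$\sum_k\tau_k''\ge\nu\sum_{k=i}^j\|\Delta\omega_k-\chi_k\|^2\ge\sum_{k=i}^j\big(\nu\|\Delta\omega_k\|^2-2L'\|\chi_k\|\|\Delta\omega_k\|\big).$$
Combine these bounds and use
$$4L'\|\chi_k\|\|\Delta\omega_k\|\le\frac\nu2\|\Delta\omega_k\|^2+\frac{8L'^2}{\nu}\|\chi_k\|^2.$$
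Summing the geometric series proves (19).

**Averaging over windows.** Let $W=\lceil4C/\nu\rceil=O((L_c/\mu)^2)$. For $0\le j\le T+W-1$ and $k\in[j-W+1,j]\cap[0,T]$, define
$$t_{j,k}=\frac1W\Big[\tau_k+C\Big(\mathbb 1_{k=j-W+1}+\mathbb 1_{k=j}-\frac2W\Big)\|\Delta\omega_k\|^2\Big].$$
Set $t_{j,k}=0$ otherwise.

Each stage lies in $W$ windows, once as the left end and once as the right end. Hence $\sum_jt_{j,k}=\tau_k$. By (19) and $2C/W\le\nu/2$, we also have $\sum_kt_{j,k}\ge0$ for every $j$. A window cut off at stage $0$ or stage $T$ needs no penalty at that end, because $\Delta\zeta_0=0$ and the last term of (19) vanishes at $T$.

Let $V_k'=\sum_{j\ge k}\sum_{l<k}t_{j,l}$ for $0\le k\le T$, and let $V'_{T+1}=0$. Then
$$V_k'+\tau_k-V_{k+1}'=\sum_lt_{k,l}\ge0\quad(k<T),\qquad V_T'+\tau_T=\sum_{j\ge T}\sum_lt_{j,l}\ge0 .$$
By (17), the functions $V_k=V_k'+\langle\Delta\zeta_k,\Delta\Omega_k\rangle$ satisfy (3), and $V_0=V_{T+1}=0$.

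Only the stages $l$ with $k-W<l<k$ contribute to $V_k'$. Each contributes $\langle\Delta\omega_l,\Delta(\alpha\Psi_l+\alpha'\omega_l)\rangle$, for scalars $\alpha,\alpha'$ that depend on $k$ and $l$. So $V_k$ has the form required by Lemma 1, with
$$r_k\le(W-1)(Nn_x+n_u)+Nn_x\le W(Nn_x+n_u).\qquad∎$$
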